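# Approximation Thresholds for Submodular Hamming Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a sum of $m$ submodular Hamming distances can be minimized without constraints. When the distances may differ, the best factor attainable with polynomially many value queries is exactly $2-2/m$; the earlier bounds were $4/3$ and $2$. When they coincide, a case whose hardness Gillenwater et al. left open, the best factor is $3/2-\Theta(m^{-2/3})$, and it is exactly $8/7$ for $m=3$ and $5/4$ for $m=4$. For curvature $\kappa$ and unrestricted $m$, the two thresholds are exactly $2/(2-\kappa)$ and $3/(3-\kappa)$.

## 1 Introduction

Many learning procedures summarize a collection of binary vectors by a single center. Under the Hamming distance, a coordinatewise majority vote finds the best one. The task becomes harder when the distance discounts related disagreements, and this paper measures how much harder.

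Let $V$ be a set of size $n$. A function $f:2^V\to\mathbb R_+$ is a *polymatroid* if it is monotone and submodular with $f(\emptyset)=0$. It is *positive* if it vanishes only at $\emptyset$. Gillenwater, Iyer, Lusch, Kidambi and Bilmes [1] studied the metrics $f(A\triangle B)$ given by positive polymatroids, and posed the problem

$$\text{SH-min:}\qquad \mathrm{OPT}=\min_{A\subseteq V}F(A),\qquad F(A)=\sum_{i=1}^m f_i(A\triangle B_i).$$

The sets $B_i$ are known, and each $f_i$ is accessed through a value oracle. An instance is *homogeneous* if all $f_i$ equal one function $f$; the general case is *heterogeneous*. We assume $m\ge2$ and treat only the unconstrained problem.

For heterogeneous instances, [1] gives a $2$-approximation, UNION-SPLIT, and rules out factors below $4/3$. For homogeneous instances, the best input set is a $(2-2/m)$-approximation, as in any metric space, and [1] leaves hardness open. Related thresholds are known for submodular vertex cover, where the answer is $2$ [2, 3], and for submodular $k$-way partition with terminals, where it is $2-2/k$ [4]. Improving on the best input point has also been studied for medians of permutations [5, 6].

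Tables 1 and 2 summarize our results. *Hardness $\alpha$* means that for every $\varepsilon>0$, a randomized algorithm with expected ratio at most $\alpha-\varepsilon$ needs $2^{\Omega(n)}$ queries for infinitely many $n$. The implied constant may depend on $\varepsilon$, $m$ and the curvature bound $\kappa$, which is defined in Section 4.3.

**Table 1: Hardness of unconstrained SH-min.**

| | heterogeneous | homogeneous |
|---|---|---|
| Gillenwater et al. [1] | $4/3$ | open |
| each fixed $m$ | $2-2/m$ | $3/2-4m^{-2/3}$ |
| $m=3$; $m=4$ | $4/3$; $3/2$ | $8/7$; $5/4$ |
| curvature $\le\kappa$, unrestricted $m$ | $2/(2-\kappa)$ | $3/(3-\kappa)$ |

**Table 2: Polynomial-time guarantees.** Only the starred algorithm is randomized.

| | heterogeneous | homogeneous |
|---|---|---|
| Gillenwater et al. [1] | $2$ | $2-2/m$ |
| every $m$ | $2-2/m$ | $3/2-m^{-2/3}/500$ (\*) |
| $m=3$; $m=4$ | $4/3$; $3/2$ | $8/7$; $5/4$ |
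| curvature $\le\kappa$ | $2/(2-\kappa)$ | $3/(3-\kappa)$ |

Most of the work goes into the exponent $2/3$. On the algorithmic side, we show that an instance on which simple roundings perform badly must have a rigid structure, and that a vote among about $m^{2/3}$ random inputs exploits it. The matching hard instance penalizes such votes through their boundary in the Boolean cube.

Section 2 briefly relates the results to applications. Section 3 develops the two tools used throughout, a relaxation and a way of hiding a good center. Section 4 proves the entries of the tables.

## 2 Applications

**Clustering.** As observed in [1], updating a cluster center under a submodular Hamming metric is a homogeneous instance in which $m$ is the cluster size. Our algorithms perform the unconstrained update within a factor below $3/2$. Exact updates are intractable already for clusters of three points.

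**Combining annotations.** Suppose that $m$ annotators label the same items, and each has their own view of which errors are related. Finding a consensus labeling is then a heterogeneous instance. Here $m$ is often small, so the exact dependence on $m$ matters.

## 3 Properties of the submodular Hamming objective

We use the following standard facts [7].

* **Minimization.** A submodular function can be minimized in strongly polynomial time.
* **Greedy vectors.** Order the ground set of a polymatroid $g$, and let $z_v\ge0$ be the gain of $v$ over its predecessors. Then $z(Y)\le g(Y)$ for all $Y$, with equality on prefixes.
* **Sampling.** Consequently, if a random set $R$ contains each element of $Y$ with probability at least $p$, then $\mathbb E\,g(R\cap Y)\ge p\,g(Y)$.
* **Uncrossing.** If $g$ is submodular and $T_j$ consists of the elements lying in more than $j$ of $Y_1,\dots,Y_s$, then $\sum_{j=0}^{s-1}g(T_j)\le\sum_{k=1}^s g(Y_k)$.

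### 3.1 A half-integral relaxation

Call a map $\phi:2^V\to2^V$ *coordinatewise* if $\phi(A)=K\cup(A\cap K^+)\cup(K^-\setminus A)$ for fixed disjoint sets $K,K^+,K^-$. The maps $D_i=D_i(A)=A\triangle B_i$ are coordinatewise, and so are their unions and intersections.

A *partial solution* is a pair $(L,H)$ of disjoint sets. Its *completions* are the sets $A$ with $L\subseteq A\subseteq L\cup H$. Let $\phi^\cap$ and $\phi^\cup$ be the intersection and the union of $\phi(A)$ over all completions. For a sum $\Gamma(A)=\sum_t g_t(\phi_t(A))$ with polymatroids $g_t$ and coordinatewise maps $\phi_t$, define

$$\widetilde\Gamma(L,H)=\tfrac12\sum_t\big[g_t(\phi_t^\cap)+g_t(\phi_t^\cup)\big].$$

The next lemma is the usual variable-doubling argument [3, 8, 9], in the form we need.

**Lemma 3.1.** *One submodular minimization on $2n$ elements finds $(L,H)$ with $\widetilde\Gamma(L,H)\le\min_A\Gamma(A)$.*

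*Proof.* Write $\phi(A,A')=K\cup(A\cap K^+)\cup(K^-\setminus A')$, and encode $(A,A')$ as the subset $A\sqcup(V\setminus A')$ of $V\sqcup V$. The map from the encoding to $\phi(A,A')$ preserves unions and intersections, and the map to $\phi(A',A)$ exchanges them. Hence

$$\tfrac12\sum_t\big[g_t(\phi_t(A,A'))+g_t(\phi_t(A',A))\big]$$

is submodular in the encoding. It equals $\Gamma(A)$ when $A'=A$.

Take a minimizer and set $L=A\cap A'$ and $H=A\triangle A'$. The intersection and union of $\phi_t(A,A')$ and $\phi_t(A',A)$ are $\phi_t^\cap$ and $\phi_t^\cup$. Submodularity of each $g_t$ finishes the proof. ∎

Given $(L,H)$, we write

$$E_i=(L\triangle B_i)\setminus H,\qquad X_{ij}=(B_i\triangle B_j)\cap H,\qquad \bar X_{ij}=H\setminus X_{ij}.$$

The completion $A_j=L\cup(B_j\cap H)$ copies $B_j$ on $H$, so $A_j\triangle B_i=E_i\cup X_{ij}$. The *mirror* of a completion $A$ is $A\triangle H$. The mirror of $A_j$ differs from $B_i$ on $E_i\cup\bar X_{ij}$. Checking each coordinate gives the following values.

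| $\phi$ | $\phi^\cap$ | $\phi^\cup$ |
|---|---|---|
| $D_i$ | $E_i$ | $E_i\cup H$ |
| $D_i\cup D_j$ | $E_i\cup E_j\cup X_{ij}$ | $E_i\cup E_j\cup H$ |
| $D_i\cap D_j$ | $E_i\cap E_j$ | $(E_i\cap E_j)\cup\bar X_{ij}$ |

### 3.2 Hiding a good center

Our lower bounds hide cheap sets inside a truncated modular function, following [2, 10, 11]. A homogeneous instance must hide $m$ sets in one function. For this we use a weighted form of the rank function of an elementary split matroid [12]; see also [13]. We include the short verification.

**Lemma 3.2.** *Let $w$ be a nonnegative modular function with $w(\emptyset)=0$, and let $r,\rho>0$. If $w(Z_i\cap Z_j)\le2\rho-r$ for all $i\ne j$, then*
$$\psi(X)=\min\Big\{w(X),\ r,\ \min_i\big(\rho+w(X\setminus Z_i)\big)\Big\}$$
*is a polymatroid.*

*Proof.* Only submodularity needs checking. Consider which terms attain $\psi(X)$ and $\psi(Y)$. If one of them is $r$, the inequality follows from monotonicity. If they are the same term, it follows from modularity of that term. The remaining cases follow from

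$$w(X)+\rho+w(Y\setminus Z_i)\ge w(X\cap Y)+\rho+w((X\cup Y)\setminus Z_i)$$

and, for $i\neq j$,

$$2\rho+w(X\setminus Z_i)+w(Y\setminus Z_j)\ge r+w(Z_i\cap Z_j)+w(X\setminus Z_i)+w(Y\setminus Z_j)\ge r+w(X\cap Y).\qquad∎$$

A *template* consists of:

* a finite set $U$, subsets $B_1,\dots,B_m$, and a random subset $P$;
* nonnegative weights $\ell$ on $U$;
* a finite family of subsets of $U$, called *clauses*, which covers $U$ and has positive weights $w$;
* numbers $r,\rho>0$.

Let $\operatorname{cov}(Y)$ be the set of clauses that meet $Y$, and put $Z_i=\operatorname{cov}(P\triangle B_i)$. We consider two conditions.

**(T1)** For some $\theta\in[0,1]$ and all $i$, we have $\theta r+\sum_u w_u\big(\Pr[u\in Z_i]-\theta\big)^+\le\rho$.

**(T2)** For all $i\ne j$, we have $\mathbb E\,w(Z_i\cap Z_j)\le2\rho-r$.

The template has two values,

$$\mathrm{val}_0=\min_{A\subseteq U}\sum_i\Big[\ell(A\triangle B_i)+\min\{w(\operatorname{cov}(A\triangle B_i)),r\}\Big],\qquad \mathrm{val}_1=m\rho+\sum_i\mathbb E\,\ell(P\triangle B_i).$$

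**Lemma 3.3.** *A template satisfying (T1) gives hardness $\mathrm{val}_0/\mathrm{val}_1$ for heterogeneous SH-min with $m$ sets. If (T2) also holds, it gives the same hardness for homogeneous SH-min.*

*Proof.* Take $N$ disjoint copies of the template, divide the weights $\ell$ and $w$ by $N$, and draw $P$ independently in each copy. We keep the same symbols for the combined objects.

The *null instance* uses $f^0(Y)=\ell(Y)+\min\{w(\operatorname{cov}Y),r\}$ for every $i$. By concavity of truncation, the null cost of any set is at least the average of its template costs over the copies. It is therefore at least $\mathrm{val}_0$.

Fix $\zeta>0$. The heterogeneous *planted instance* uses

$$f_i(Y)=\ell(Y)+\min\{w(\operatorname{cov}Y),\ r,\ \rho+\zeta+w(\operatorname{cov}Y\setminus Z_i)\},$$

and the homogeneous one uses $f=\min_if_i$. Composition with $\operatorname{cov}$ preserves polymatroids. By Lemma 3.2, each $f_i$ is a positive polymatroid, and so is $f$ provided that $w(Z_i\cap Z_j)\le2(\rho+\zeta)-r$ for all $i\neq j$. Under (T2), this holds with probability $1-o(1)$ as $N\to\infty$. Likewise, $F(P)\le\mathrm{val}_1+2m\zeta$ with probability $1-o(1)$.

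For a fixed set $X$ of clauses, (T1) gives $\mathbb E\,w(X\cap Z_i)\le\theta w(X)+\rho-\theta r$. Thus

$$\rho+\mathbb E\,w(X\setminus Z_i)\ge(1-\theta)w(X)+\theta r\ge\min\{w(X),r\}.$$

The quantity $w(X\setminus Z_i)$ is an average of $N$ independent bounded variables. By Hoeffding's inequality, a fixed query distinguishes the planted functions from $f^0$ with probability at most $m\exp(-cN)$, where $c>0$ does not depend on $N$.

Consider an algorithm making at most $\exp(cN/2)$ queries. Fix its random bits and run it on the null instance. If its output is $A$, count the sets $A\triangle B_i$ as $m$ further queries. With probability $1-o(1)$ over $P$, the planted instance gives the same answers to all of them. The algorithm then returns the same set, at cost at least $\mathrm{val}_0$.

Averaging over the random bits yields a valid planted instance with $\mathrm{OPT}\le\mathrm{val}_1+2m\zeta$ on which the expected cost is at least $(1-o(1))\mathrm{val}_0$. Since $n=N|U|$ and $\zeta$ is arbitrary, the lemma follows. ∎

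## 4 Minimization of the submodular Hamming objective

### 4.1 Heterogeneous setting

We begin with hardness. The value $4/3$ from [1, Theorem 4.2] is already reached with three sets.

**Theorem 4.1.** *For every fixed $m$, heterogeneous SH-min has hardness $2-2/m$.*

*Proof.* Let $U=[m]$ and $B_i=\{i\}$, and let $P$ be a uniformly random subset. Use singleton clauses of weight $1$, with $\ell=0$, $r=1$ and $\rho=1/2$. Condition (T1) holds with $\theta=1/2$. A set equals at most one $B_i$, so $\mathrm{val}_0=m-1$, while $\mathrm{val}_1=m/2$. ∎

The same barrier appears when the functions are given explicitly.

**Theorem 4.2.** *Fix $m$ and $\varepsilon>0$. A polynomial-time $\alpha$-approximation for heterogeneous SH-min with $m$ explicit weighted coverage functions gives an $(\frac{m}{m-1}\alpha+\varepsilon)$-approximation for Vertex Cover.*

*Proof.* First consider a graph with a given proper $m$-coloring, and let $V$ be its edge set. Put each edge whose endpoints have colors $i<j$ in $B_i$ only. Let $f_i(Y)$ count the vertices of color $i$ incident to $Y$.

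For any $A$, such an edge lies in exactly one of $A\triangle B_i$ and $A\triangle B_j$. Choosing $A$ therefore amounts to choosing one endpoint of each edge, and $F(A)$ is the size of the resulting vertex cover. Adding a small multiple of $|Y|$ makes each $f_i$ positive, with an arbitrarily small effect on the ratio.

Now let $G$ be any graph. Apply the construction to $G\times K_m$, in which $(u,i)$ has color $i$ and is adjacent to $(v,j)$ when $uv$ is an edge and $i\ne j$. Its minimum cover is at most $m$ times as large as that of $G$. Conversely, given a cover $C$ of $G\times K_m$, the vertices of $G$ with at least two copies outside $C$ form an independent set. The other vertices cover $G$, and there are at most $|C|/(m-1)$ of them. ∎

Vertex Cover is hard to approximate within any constant below $2$ under the Unique Games Conjecture [14], and a recent preprint proves that this is NP-hard [15]. Theorem 4.2 transfers either statement to constants below $2-2/m$. None of our other results depends on these two papers.

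We now turn to the matching algorithm. Its rounding step is analogous to Hochbaum's for vertex cover in colored graphs [16].

> **Algorithm 1: RELAX-COPY**
> **Input:** $F$, the sets $B_i$, and a surrogate objective $\Gamma$.
> Compute $(L,H)$ for $\Gamma$ by Lemma 3.1.
> **Output:** the best of $A_1,\dots,A_m$ and their mirrors under $F$.

**Theorem 4.3.** *RELAX-COPY with $\Gamma=F$ is a $(2-2/m)$-approximation for heterogeneous SH-min.*

*Proof.* Since $X_{ii}=\emptyset$ and $m\ge2$,

$$\frac1m\sum_jF(A_j)\le\sum_i\Big[\frac1mf_i(E_i)+\Big(1-\frac1m\Big)f_i(E_i\cup H)\Big]\le\Big(2-\frac2m\Big)\widetilde F(L,H)\le\Big(2-\frac2m\Big)\mathrm{OPT}.\qquad∎$$

### 4.2 Homogeneous setting

We first answer the NP-hardness question of [1]. Here and below, *tags* are additional elements $o_1,\dots,o_m$, where $o_i$ belongs to $B_i$ and to no other input set.

**Theorem 4.4.** *Homogeneous SH-min is NP-hard for $m=3$ and explicit weighted coverage functions.*

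*Proof.* Subdividing each edge of a graph twice raises the minimum cover size by the number of original edges, and gives a graph with an evident $3$-coloring. Take the instance from the proof of Theorem 4.2 for this colored graph. Let $N$ be its number of vertices and $F'$ its objective.

Add tags. Let $f(Y)$ be $4N$ times the number of tags in $Y$, plus the number of vertices $u$ such that $Y$ contains an edge at $u$ or a tag of a color other than that of $u$. A set $A$ without tags costs $14N+F'(A)\le15N$. A set containing a tag costs at least $16N$. Hence the optimum determines the minimum cover size. As before, a small multiple of $|Y|$ makes $f$ positive. ∎

The next theorem gives the quantitative lower bounds.

**Theorem 4.5.** *Homogeneous SH-min has hardness $8/7$ for $m=3$, hardness $5/4$ for $m=4$, and hardness $3/2-4m^{-2/3}$ for every fixed $m$.*

*Proof.* We give three templates.

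*Three sets.* Let $U=[3]$ and $B_i=\{i\}$, with singleton clauses of weight $8$. Take $\ell=0$, $r=12$ and $\rho=7$, and let $P$ contain each element with probability $1/4$.

With $\theta=1/4$, the left side of (T1) is $3+4=7$. Both sides of (T2) equal $2$. Sets of sizes $0,1,2,3$ cost $24,24,28,36$, respectively. So $\mathrm{val}_0=24$ and $\mathrm{val}_1=21$.

*Four sets.* Let $U$ consist of $[3]$ and four tags, and let the sets $B_i\cap[3]$ be the four subsets of even size. Clauses are singletons. Elements of $[3]$ have $w=4$ and $\ell=0$, and tags have $w=2$ and $\ell=1$. Take $r=8$ and $\rho=5$, and let $P$ be a uniformly random subset of $[3]$.

With $\theta=1/2$, the left side of (T1) is $5$. Two input sets agree on exactly one element of $[3]$, so both sides of (T2) equal $2$. Also $\mathrm{val}_1=24$.

On $[3]$, the Hamming distances from any $A$ to the inputs are $(0,2,2,2)$ or $(1,1,1,3)$, in some order. If $A$ has no tag, the truncated terms sum to $26$ and the $\ell$ terms to $4$. If $A$ has a tag, the $\ell$ terms sum to at least $6$. The truncated terms then sum to at least $24$, since at most one input agrees with $A$ on all tags. Thus $\mathrm{val}_0=30$.

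*General $m$.* Put $\lambda=m^{-2/3}$. Let $U$ consist of the cube $\{\pm1\}^m$ and $m$ tags, with $B_i=\{t:t_i=1\}\cup\{o_i\}$. Let $P$ be the whole cube or the empty set, each with probability $1/2$.

Each tag is a clause of weight $1$. The other clauses are the stars $\{t\}\cup\{t^k:k\in K\}$, where $t^k$ is $t$ with coordinate $k$ flipped. The star indexed by $(t,K)$ has weight four times its probability when $t$ is uniform and $K$ contains each index independently with probability $\lambda$. Set $\ell=0$, $r=3$ and $\rho=2+2\lambda$.

A star lies in $Z_i$ with probability $1$ if $i\in K$, and with probability $1/2$ otherwise. With $\theta=1/2$, the left side of (T1) is $\frac32+\frac12(1+4\lambda)=\rho$. For (T2),

$$\mathbb E\,w(Z_i\cap Z_j)=4\Big(\frac{1+\lambda}2\Big)^2\le1+4\lambda=2\rho-r.$$

It remains to bound $\mathrm{val}_0$. Represent the cube part of $A$ by $\chi:\{\pm1\}^m\to\{\pm1\}$, with $\chi=1$ on $A$, and put $x_i=\mathbb E[\chi(t)t_i]$. We use two elementary facts [17]:

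$$\sum_ix_i^2\le1,\qquad\Pr[\chi(t)\ne\chi(t^k)]\ge|x_k|.$$

Let $Y_i=\{t:\chi(t)\ne t_i\}$, and let $c_i$ be the probability that a random star meets $Y_i$. Fix $I\subseteq[m]$ of size $s\ge1$. Suppose that $t\notin Y_i$ has $d$ neighbors in $Y_i$ in directions from $I\setminus\{i\}$. By concavity in $d$, a star at $t$ meets $Y_i$ with probability at least

$$1-(1-\lambda)^d\ge\frac ds\big(1-(1-\lambda)^s\big).$$

For $k\ne i$, we have $\Pr[t\notin Y_i,\ t^k\in Y_i]=\frac12\Pr[\chi(t)\ne\chi(t^k)]$. Therefore

$$c_i\ge\frac{1-x_i}2+\frac{1-(1-\lambda)^s}{2s}\sum_{k\in I\setminus\{i\}}|x_k|.$$

Sum over $i\in I$, and use $\sum_{k\in I}|x_k|\le\sqrt s$ and $\sqrt s\exp(-\lambda s)\le\frac12\lambda^{-1/2}$. This gives

$$\sum_{i\in I}4c_i\ge2s-2\sqrt s\Big((1-\lambda)^s+\frac1s\Big)\ge2s-\lambda^{-1/2}-2.$$

Taking $I=\{i:4c_i<2\}$ shows that $\sum_i\min\{4c_i,2\}\ge2m-\lambda^{-1/2}-2$, which is trivial if $I$ is empty. All inputs but at most one also disagree with $A$ on a tag. Hence

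$$\mathrm{val}_0\ge3m-\lambda^{-1/2}-3\ge m(3-4\lambda).$$

Since $\mathrm{val}_1=m(2+2\lambda)$, the ratio is at least $3/2-4\lambda$. ∎

We next give an algorithm that matches the exponent $2/3$. Assume $m\ge8$; smaller values are covered by Theorem 4.9. Set

$$\omega=m^{-2/3}/250,\qquad s=\lfloor m^{2/3}/4\rfloor.$$

With $i,a,b$ independent and uniform in $[m]$, define

$$\Gamma(A)=\omega\,\mathbb Ef(D_i)+\frac{1-\omega}3\,\mathbb E\Big[f(D_a\cup D_b)+f\big((D_a\cap D_b)\cup D_i\big)+f(D_a\cap D_b\cap D_i)\Big].\tag{1}$$

This sum has $O(m^3)$ terms, and two applications of submodularity give $\Gamma\le F/m$. The *margin* of an element $v$ is $\big|\frac2m|\{k:v\in B_k\}|-1\big|$.

> **Algorithm 2: RELAX-VOTE**
> **Input:** $f$ and the sets $B_i$.
> 1. Compute $(L,H)$ for (1) by Lemma 3.1.
> 2. Independently draw uniform indices $a,b,k_0,\dots,k_s\in[m]$ and $J\sim\mathrm{Bin}(s,1/2)$.
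> 3. For each $\gamma\in\{\frac1m,\frac2m,\dots,\frac{m+1}m\}$, form the completion that follows the majority of all inputs on elements of $H$ with margin at least $\gamma$, and follows $B_a$ on the rest of $H$. Also form its mirror.
> 4. Form the *voting completion*. At $v\in H$, it follows $B_a$ if more than $J$ of $B_{k_0},\dots,B_{k_s}$ agree with $B_a$ at $v$. Otherwise it follows $B_b$.
>
> **Output:** the best of these $2m+3$ completions under $F$.

The analysis uses two lemmas. Fix $(L,H)$, and let $i$ be a uniform index independent of the algorithm's choices. Suppressing the dependence on $i$, write

$$g(Y)=f(E_i\cup Y)-f(E_i)\quad(Y\subseteq H),\qquad X_k=X_{ik},\qquad\bar X_k=\bar X_{ik}.$$

Put $e=\mathbb Ef(E_i)$ and $h=\mathbb Eg(H)$. Let $M$ be the smallest expected value of $F/m$ among the $2m+3$ candidates, so the output has expected cost at most $mM$. Every completion has $F/m\le e+h$, and hence $\eta:=e+h-M\ge0$. By definition, every candidate $A$ satisfies

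$$\mathbb E\,g\big((A\triangle B_i)\cap H\big)\ge h-\eta.\tag{2}$$

Define

$$q=\mathbb Eg(X_a\cap X_b),\qquad\bar q=\mathbb Eg(\bar X_a\cap\bar X_b),\qquad\delta=3\eta+q+\bar q-h.$$

The quantity $\delta$ will measure the slack in a $3/2$ guarantee.

For $v\in H$, let $y_v=2\Pr_k[v\in X_k]-1$, with $k$ uniform. Then $|y_v|$ is the margin of $v$, and $y_v>0$ means that $B_i$ is in the minority at $v$. Given $i$ and $a$, let $z$ be the greedy vector of $g$ on $X_a$, in order of decreasing $y_v$. The function

$$\operatorname{exc}(Y)=g(X_a\cap Y)-z(X_a\cap Y)$$

is nonnegative and submodular, and hence subadditive. Put $\xi=\mathbb E\operatorname{exc}(X_b)$.

Finally, define a finite measure on $[-1,1]$ by $\nu(W)=\mathbb E\,z(\{v\in X_a:y_v\in W\})$. Its total mass is $\mu=\mathbb Eg(X_a)$. Write $\nu_+(\gamma)=\nu([\gamma,1])$ and $\nu_-(\gamma)=\nu([-1,-\gamma])$. Since $b$ is independent of $(i,a)$,

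$$q=\int\frac{1+y}2\,d\nu+\xi.\tag{3}$$

The first lemma says that small slack forces a small excess, and forces $\nu$ to be nearly symmetric and concentrated near zero.

**Lemma 4.6.** *We have*
$$\eta\le\tfrac23\delta,\qquad\xi\le\delta,\qquad\int y^2d\nu\le4\delta,\qquad\int_0^1|\nu_+-\nu_-|\,d\gamma\le4\delta.$$

*Proof.* The candidate with $\gamma=(m+1)/m$ is $A_a$. So (2) shows that $\tau:=\mu-(h-\eta)$ lies in $[0,\eta]$.

For real $\gamma\in(0,1]$, let $H^+=\{v\in H:y_v\ge\gamma\}$ and $H^-=\{v\in H:y_v\le-\gamma\}$. Margins are multiples of $1/m$, so the candidate with parameter $\lceil\gamma m\rceil/m$ disagrees with $B_i$ inside $H$ exactly on $H^+\cup(X_a\setminus H^-)$.

Both $X_a\cap H^+$ and $X_a\setminus H^-$ are prefixes of the greedy order. Their expected $g$-values are therefore $\nu_+(\gamma)$ and $\mu-\nu_-(\gamma)$. Sampling gives $\nu_+(\gamma)\ge\frac{1+\gamma}2\mathbb Eg(H^+)$. By (2) and submodularity,

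$$h-\eta\le\mathbb E\big[g(H^+)+g(X_a\setminus H^-)-g(X_a\cap H^+)\big]\le\frac{2\nu_+}{1+\gamma}+\mu-\nu_--\nu_+.$$

Rearranging gives

$$\nu_+-\nu_-\ge\gamma(\nu_++\nu_-)-(1+\gamma)\tau.\tag{4}$$

Integrating over $\gamma$ yields $\int y\,d\nu\ge\frac12\int y^2d\nu-\frac32\tau$. With (3), this implies

$$q\ge\frac h2-\frac{3\eta}4+\frac14\int y^2d\nu+\xi.$$

The same argument applies to the mirrored candidates, with $\bar X_k$ and $-y_v$ in place of $X_k$ and $y_v$. It gives $\bar q\ge h/2-3\eta/4$. Consequently,

$$\delta\ge\frac32\eta+\frac14\int y^2d\nu+\xi,$$

which proves the first three claims.

Combining (3), $\mu\ge h-\eta$ and the bound on $\bar q$ also gives $\int y\,d\nu\le2\delta$. By (4), the negative part of $\nu_+-\nu_-$ integrates to at most $3\eta/2$. Hence

$$\int_0^1|\nu_+-\nu_-|\,d\gamma\le\int y\,d\nu+3\eta\le4\delta.\qquad∎$$

The second lemma shows that this structure makes voting effective, so the slack cannot be very small.

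**Lemma 4.7.** *We have $\delta\ge h\,m^{-2/3}/60$.*

*Proof.* Let $T_j$ consist of the elements lying in more than $j$ of $X_{k_0},\dots,X_{k_s}$. Inside $H$, the voting completion disagrees with $B_i$ on

$$S=(X_a\cap X_b)\cup(X_a\cap T_J)\cup(X_b\cap T_{s-J}).$$

Submodularity gives

$$g(S)\le g\big(X_a\cap(X_b\cup T_J)\big)+g\big(X_b\cap(X_a\cup T_{s-J})\big)-g(X_a\cap X_b).\tag{5}$$

*The cost to a voter.* Write $\mathbb E'$ for expectation conditioned on $k_0=i$. Under this condition $X_{k_0}=T_s=\emptyset$, and $i,a,b,k_1,\dots,k_s$ remain independent and uniform. Each value of $J$ has probability at most $1/\sqrt s$. Uncrossing therefore gives

$$\mathbb E'\operatorname{exc}(T_J)\le\frac1{\sqrt s}\,\mathbb E'\sum_{j=0}^{s-1}\operatorname{exc}(T_j)\le\sqrt s\,\xi.$$

Put $p=(1+y)/2$, and define

$$R(p)=\Pr[\mathrm{Bin}(s,p)>J],\qquad Q(p)=p+2(1-p)R(p),$$

with the binomial variable independent of $J$. Given $(i,a)$, an element with $y_v=y$ lies in $X_b\cup T_J$ with probability $p+(1-p)R(p)$. The first two terms on the right of (5) have the same expectation. Using subadditivity of $\operatorname{exc}$ and (3), we obtain

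$$\mathbb E'g(S)\le\int Q(p)\,d\nu+(1+2\sqrt s)\,\xi\le\int Q(p)\,d\nu+3\sqrt s\,\delta.\tag{6}$$

We split $Q$ into its even and odd parts as a function of $y$.

*The even part.* Let $\pi(p)=\Pr[\mathrm{Bin}(s,p)=J]$. Then $R(p)+R(1-p)=1-\pi(p)$. Since $R$ is increasing,

$$Q(p)+Q(1-p)=2-\pi(p)-y\big(R(p)-R(1-p)\big)\le2-\pi(p).$$

The number $\pi_0=4^{-s}\binom{2s}s$ lies between $1/(2\sqrt s)$ and $1/\sqrt s$. Pairing the terms $j$ and $s-j$ and applying the AM–GM inequality gives

$$\pi(p)=4^{-s}\sum_j\binom sj^2(1+y)^j(1-y)^{s-j}\ge\pi_0(1-y^2)^{s/2}\ge\pi_0(1-sy^2).$$

By Lemma 4.6 and $\mu\le h$, the even part of $Q$ integrates to at most

$$\Big(1-\frac{\pi_0}2\Big)\mu+\frac{\pi_0s}2\int y^2d\nu\le h-\frac h{4\sqrt s}+2\sqrt s\,\delta.$$

*The odd part.* We have $0\le R'(p)=s\Pr[\mathrm{Bin}(s-1,p)=J]\le\sqrt s$, so $|Q'|\le3\sqrt s$. Thus $Q_{\rm odd}(y)=\frac12(Q(p)-Q(1-p))$ has derivative at most $\frac32\sqrt s$ in absolute value. By Lemma 4.6,

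$$\int Q_{\rm odd}\,d\nu=\int_0^1Q_{\rm odd}'(\gamma)\big(\nu_+(\gamma)-\nu_-(\gamma)\big)\,d\gamma\le6\sqrt s\,\delta.$$

Substituting both estimates in (6) shows that the saving $\Psi=g(H)-g(S)$ satisfies

$$\mathbb E'\Psi\ge\frac h{4\sqrt s}-11\sqrt s\,\delta.$$

*Removing the conditioning.* Let $N$ count the indices among $k_0,\dots,k_s$ that equal $i$. Since $0\le\Psi\le g(H)$, we have $\Psi\ge N\Psi-\binom N2g(H)$. The voters are exchangeable, and $N$ is independent of $i$. So (2) and Lemma 4.6 give

$$\delta\ge\eta\ge\mathbb E\Psi\ge\frac{s+1}m\Big(\frac h{4\sqrt s}-11\sqrt s\,\delta-\frac{sh}{2m}\Big).$$

Our choice of $s$ has $s^{3/2}\le m/8$. Hence $s/(2m)\le1/(16\sqrt s)$ and $(s+1)\sqrt s/m\le1/4$. It follows that $\frac{15}4\delta\ge\frac{3\sqrt s}{16m}h$, that is, $\delta\ge\sqrt s\,h/(20m)$. Finally, $s\ge m^{2/3}/8$ gives the claim. ∎

**Theorem 4.8.** *For $m\ge8$, RELAX-VOTE runs in time polynomial in $n$ and $m$, and its expected approximation ratio for homogeneous SH-min is at most $3/2-m^{-2/3}/500$.*

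*Proof.* For each map $\phi$ in (1), we bound $\mathbb E[f(\phi^\cap)+f(\phi^\cup)]$ from below.

* For $D_i$, it equals $2e+h\ge2M-h$.
* For $D_a\cup D_b$, the two sets contain $E_a\cup X_{ab}=A_b\triangle B_a$ and $E_a\cup H$. This gives at least $M+(e+h)$.
* For $(D_a\cap D_b)\cup D_i$, they contain $E_i\cup(X_a\cap X_b)$ and $E_i\cup H$. This gives at least $(e+q)+(e+h)$.
* For $D_a\cap D_b\cap D_i$, the set $\phi^\cup$ contains $\bar X_a\cap\bar X_b$. Since $f\ge g$ on subsets of $H$, this gives at least $\bar q$.

The last three bounds sum to $4M+\delta$. By Lemma 3.1,

$$\frac{\mathrm{OPT}}m\ge\widetilde\Gamma(L,H)\ge\omega\Big(M-\frac h2\Big)+\frac{1-\omega}6(4M+\delta).$$

Lemma 4.7 gives $\delta\ge4\omega h$, and $\omega\le1/4$, so $(1-\omega)\delta/6\ge\omega h/2$. Thus $\mathrm{OPT}\ge\frac{2+\omega}3\,mM$. The expected ratio is at most $3/(2+\omega)\le3/2-\omega/2$. ∎

We have not optimized the constant $500$, and for moderate $m$ the following deterministic bounds are better. They match Theorem 4.5 at $m=3$ and $m=4$.

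**Theorem 4.9.** *Homogeneous SH-min has a deterministic polynomial-time $(3/2-1/m)$-approximation. For $m=3$, it has an $8/7$-approximation.*

*Proof.* For the first claim, we run UNION-SPLIT [1] with the origin moved to each $B_j$ in turn. That is, with $C_{ij}=B_i\triangle B_j$, let $Y_j$ minimize the submodular function

$$\sum_i\big[f(Y\setminus C_{ij})+f(C_{ij}\setminus Y)\big].$$

By subadditivity, this function is an upper bound on $F(B_j\triangle Y)$. Return the best of all the sets $B_j$ and $B_j\triangle Y_j$.

Let $D_i=A^*\triangle B_i$ for an optimal $A^*$. Substituting $Y=D_j$ gives

$$F(B_j\triangle Y_j)\le\sum_i\big[f(D_i\cap D_j)+f(D_i\setminus D_j)\big]\le\mathrm{OPT}+\sum_{i\ne j}f(D_i\cap D_j).$$

Also $F(B_j)\le\sum_{i\ne j}f(D_i\cup D_j)$. By submodularity, the two costs sum to at most $\mathrm{OPT}+\sum_{i\ne j}[f(D_i)+f(D_j)]$. The average of this over $j$ is $(3-2/m)\mathrm{OPT}$, which proves the first claim.

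For $m=3$, apply Lemma 3.1 to

$$\Gamma(A)=\tfrac12\sum_if(D_i(A))+\tfrac14\sum_{i<j}\big[f(D_i(A)\cap D_j(A))+f(D_i(A)\cup D_j(A))\big]\le F(A).$$

Return the best of the sets $A_j$, the sets $B_j$, and the coordinatewise majority of the inputs. Let $C$ be its cost, and put

$$S_1=\sum_if(E_i),\quad S_2=\sum_if(E_i\cup H),\quad S_3=\sum_{i<j}f\big((E_i\cap E_j)\cup\bar X_{ij}\big),\quad S_4=\sum_{i<j}f(B_i\triangle B_j).$$

Summing the costs of the $A_j$ gives $3C\le S_1+2S_2$. Summing the costs of the $B_j$ gives $3C\le2S_4$. If $\{i,j,k\}=[3]$, every element on which the majority differs from $B_k$ lies in $E_k\cup(E_i\cap E_j)\cup\bar X_{ij}$. Hence $C\le S_1+S_3$. Since $B_i\triangle B_j\subseteq E_i\cup E_j\cup X_{ij}$, we conclude that

$$8\,\mathrm{OPT}\ge8\,\widetilde\Gamma(L,H)\ge2S_1+2S_2+S_3+2S_4\ge7C.\qquad∎$$

### 4.3 Bounded curvature

A positive polymatroid $f$ has *curvature at most $\kappa$* if $f(V)-f(V\setminus\{v\})\ge(1-\kappa)f(\{v\})$ for all $v$. For $\kappa<1$, the MAJOR-MIN algorithm of [1] has a guarantee that tends to $1/(1-\kappa)$ as $n$ grows. We determine the optimal dependence on $\kappa\in(0,1]$. Both directions use the separation of a modular part due to Iyer, Jegelka and Bilmes [18].

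**Theorem 4.10.** *With curvature at most $\kappa$ and unrestricted $m$, SH-min has hardness $2/(2-\kappa)$ in the heterogeneous case and $3/(3-\kappa)$ in the homogeneous case.*

*Proof.* Take $U$, the $B_i$ and $P$ from the cube template of Theorem 4.5, but use singleton clauses. Let $w_0$ spread weight $4$ uniformly over the cube and give each tag weight $1$. Set

$$w=\kappa w_0,\qquad\ell=(1-\kappa)w_0,\qquad r=3\kappa,\qquad\rho=2\kappa.$$

Conditions (T1) and (T2) hold by the earlier calculation with $\lambda=0$, scaled by $\kappa$. In the functions built in Lemma 3.3, every gain of an element $v$ lies between $\ell_v$ and $\ell_v+w_v$, so the curvature is at most $\kappa$.

Each term in $\mathrm{val}_0$ is at least $\min\{w_0(A\triangle B_i),3\}$. The cube contributes $2(1-x_i)$ to $w_0(A\triangle B_i)$, and $\sum_i|x_i|\le\sqrt m$. Therefore $\mathrm{val}_0\ge3m-2\sqrt m-1$, while $\mathrm{val}_1=(3-\kappa)m$.

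For the heterogeneous case, omit the tags and take $r=2\kappa$ and $\rho=\kappa$. Then (T1) holds with $\theta=1/2$. We have $\mathrm{val}_0\ge2m-2\sqrt m$ and $\mathrm{val}_1=(2-\kappa)m$. In both cases, take $m$ large in terms of $\varepsilon$. ∎

**Theorem 4.11.** *Suppose that all functions have curvature at most $\kappa$. RELAX-COPY with $\Gamma=F/m$ is a $2/(2-\kappa)$-approximation. On homogeneous instances, RELAX-COPY with*
$$\Gamma=\tfrac13\,\mathbb E_{i,j}\big[f(D_i)+f(D_i\cap D_j)+f(D_i\cup D_j)\big],$$
*where $i,j$ are independent and uniform, is a $3/(3-\kappa)$-approximation.*

*Proof.* Both surrogates are at most $F/m$. Write $f_i=\ell_i+g_i$, where $\ell_i(Y)=(1-\kappa)\sum_{v\in Y}f_i(\{v\})$. The curvature bound makes $g_i$ a polymatroid, and subadditivity gives $g_i\le\kappa f_i$.

Let $C$ be the average of $F/m$ over the $2m$ candidates, and let $G\le\kappa C$ be the part contributed by the $g_i$. Because the candidates come in mirror pairs, the modular part is $C-G=\mathbb E[\ell_i(E_i)+\frac12\ell_i(H)]$. For either surrogate, this is also the modular part of $\widetilde\Gamma(L,H)$.

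In the heterogeneous case, the remaining part of $\widetilde\Gamma(L,H)$ is at least $\frac12\mathbb Eg_i(E_i\cup H)\ge G/2$. Hence $\mathrm{OPT}/m\ge C-G/2\ge(1-\kappa/2)C$.

In the homogeneous case, write $g=g_i$. By the table in Section 3.1 and monotonicity, the remaining part is at least

$$\tfrac16\mathbb E\big[g(E_i)+g(\bar X_{ij})+g(E_i\cup H)+2g(E_i\cup X_{ij})\big]\ge\tfrac13\mathbb E\big[g(E_i\cup\bar X_{ij})+g(E_i\cup X_{ij})\big]=\tfrac23G.$$

Hence $\mathrm{OPT}/m\ge C-G/3\ge(1-\kappa/3)C$. ∎

## 5 Conclusion

Unconstrained SH-min has threshold $2-2/m$ in general and $3/2-\Theta(m^{-2/3})$ for a common metric. With unrestricted $m$, its dependence on curvature is determined exactly in both cases. We have not found the exact homogeneous threshold for any $m\ge5$, or the constant in front of $m^{-2/3}$. The joint dependence on $m$ and $\kappa$ also remains open.
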